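# Temporal Steiner Networks on Minor-Closed Topologies: An Approximation Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-Temporal Steiner Network problem of Khodaverdian, Weitz, Wu and Yosef, each demand must be connected by purchased edges that exist at its time. We ask which network topologies admit good approximations however the edges come and go. We answer this for every minor-closed class of undirected topologies, with parallel edges allowed. Let $n$ be the number of edges plus the number of demands.

If the class omits an apex-forest, there is a randomized polylogarithmic approximation. If it contains all apex-forests but omits a series-parallel graph, there is a randomized $2^{O(\sqrt{\log n})}$-approximation, and no ratio $2^{\log^{1/2-\epsilon}n}$ is achievable. If it contains all series-parallel graphs, no ratio $2^{\log^{1-\epsilon}n}$ is achievable. The lower bounds assume that NP has no randomized quasipolynomial-time algorithms. Unconditionally, the integrality gap of the flow relaxation in the three cases is polylogarithmic, $2^{\Theta(\sqrt{\log n})}$, and $n^{\Theta(1)}$.

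## 1 Introduction

Steiner problems tend to become easier as the network becomes more tree-like. This paper asks how much of that survives when edges appear and disappear over time. Three lines of research bear on the question.

**Temporal Steiner problems.** Khodaverdian, Weitz, Wu and Yosef [12] introduced the problem studied here. They proved that for a fixed number $k$ of demands, the trivial ratio $k$ is optimal unless P = NP. Each snapshot in their hard instances is a simple arrangement of nested bundles, and the difficulty lies in how the snapshots are glued together.

The case of one terminal pair is also known as bulk-robust shortest path [2]. Its planar version has been approximated in terms of the number of edges missing from a snapshot [1]. Kakimura, Madarasi, Matuschke and Varga [11] give exact algorithms for several single-pair cases, and observe that parallel edges between two vertices already encode Set Cover.

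**Group Steiner problems.** Take a rooted tree, join its leaves to a hub, and let only the hub edges change. Connecting the root to the hub at all times is then Group Steiner Tree on a tree, whose approximability is polylogarithmic [9, 10]. For that problem, polylogarithmic ratios also hold on graphs of bounded treewidth [5]. Even with node weights they hold whenever a minor is excluded [18].

**Excluded minors.** A graph is *series-parallel* if it has no $K_4$ minor. It is an *apex-forest* if deleting at most one vertex leaves a forest. Apex-forests are series-parallel, and excluding any series-parallel graph bounds the treewidth [17]. The minor-closed classes that omit an apex-forest are those of bounded layered pathwidth [6].

We restrict the glued graph and leave the snapshots arbitrary.

> **$k$-Temporal Steiner Network ($k$-TSN)**
>
> **Input:** An undirected multigraph $\mathcal G$ with weights $w\ge0$, subgraphs $G_1,\dots,G_T$ called *frames*, and $k$ demands $(a,b,t)$.
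>
> **Output:** A lightest subgraph $\mathcal H\subseteq\mathcal G$ such that $\mathcal H\cap G_t$ contains an $a$–$b$ path for every demand $(a,b,t)$.

Parallel edges may have different weights and exist at different times. The *topology* of an instance is the simple graph obtained from $\mathcal G$ by merging parallel edges. We write $n=|E(\mathcal G)|+k$.

### 1.1 Our Results

**Theorem 1.1 (Main Theorem).** *Fix a minor-closed class $\mathcal C$ and $\epsilon>0$. Consider randomized polynomial-time algorithms for $k$-TSN with topology in $\mathcal C$. For the lower bounds, assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$.*

1. *If $\mathcal C$ omits some apex-forest, there is a $(\log n)^{O(1)}$-approximation.*
2. *If $\mathcal C$ contains all apex-forests but omits some series-parallel graph, there is a $2^{O(\sqrt{\log n})}$-approximation and no $2^{\log^{1/2-\epsilon}n}$-approximation.*
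3. *If $\mathcal C$ contains all series-parallel graphs, there is no $2^{\log^{1-\epsilon}n}$-approximation.*

Hidden constants depend on $\mathcal C$. The same three cases govern the linear relaxation of the flow-based integer program of [12].

**Theorem 1.2.** *In the three cases of Theorem 1.1, the worst integrality gap of the flow LP on instances of size at most $n$ is $(\log n)^{O(1)}$, $2^{\Theta(\sqrt{\log n})}$, and $n^{\Theta(1)}$, respectively. No complexity assumption is needed.*

Thus a tree with one hub already has a threshold strictly between polylogarithmic and polynomial. That threshold persists, up to the precision stated, until every series-parallel graph is allowed. The main content lies in cases 1 and 2. Case 3 is a short second application of the reduction for case 2.

The lower bounds use parallel edges, but the intermediate threshold also occurs without them. Subdividing the edges of our apex-forest instances gives simple graphs in which one vertex meets every cycle longer than four. Such graphs form a minor-closed class that omits two disjoint 5-cycles. Hence both bounds of case 2 hold for simple graphs in this class.

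Section 3 proves the lower bounds and Section 4 the upper bounds. Both concern one question: how much must the edges be scaled up, without seeing a flow, so that the scaled flow saturates a path?

## 2 Preliminaries

For disjoint vertex sets $A,Z$, an *$A$–$Z$ flow* $f$ is a nonnegative weighting of simple paths from $A$ to $Z$ with no interior vertex in $A\cup Z$. Its *value* is the total weight. The *load* $f_e$ is the weight of the paths using $e$. A *subflow* is obtained by discarding paths.

The *flow LP* minimizes $\sum_e w_ex_e$ over $x\in[0,1]^{E(\mathcal G)}$, subject to each demand having a unit flow in its frame with loads at most $x$.

**Definition 2.1.** Let $f$ be a unit $A$–$Z$ flow and $Y$ a nonnegative vector on the edges. An edge $e$ is *open* if $Y_ef_e\ge1$. We say that $Y$ *serves* $f$ if some $A$–$Z$ path consists of open edges.

A Label Cover instance consists of a bipartite graph $(U,V,E)$, a label set $\Sigma$, a set of colors, and a map $\pi_{uv}$ from labels to colors for each $uv\in E$. A labeling $\phi$ assigns labels to $U$ and colors to $V$. It satisfies $uv$ if $\pi_{uv}(\phi(u))=\phi(v)$.

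**Theorem 2.2 ([3, 16]).** *Given a SAT instance of size $N$ and $0<\delta\le1/2$, one can construct a Label Cover instance in time $N^{O(\log(1/\delta))}$ such that:*

- *(YES instance) if the formula is satisfiable, some labeling satisfies every edge;*
- *(NO instance) otherwise, every labeling satisfies at most $\delta|E|$ edges.*

## 3 Hardness on Restricted Topologies

### 3.1 Overview of the Reduction

We first find random flows that no cheap vector $Y$ is likely to serve.

**Definition 3.1.** A *$\gamma$-obstacle* is a multigraph $\Gamma$ with $M\ge\gamma$ edges and terminals $s,z$, together with:

- weights $w_e\ge1/M^2$ that sum to $1$;
- a random unit $s$–$z$ flow $f$ whose nonzero loads are at least $1/M$.

We require that every fixed $Y$ with $w\cdot Y\le\gamma$ serves $f$ with probability at most $1/8$. We also require that $f$, and paths drawn from $f$, can be sampled in time polynomial in $M$.

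The reduction replaces each edge of $\Gamma$ by a gadget in which a solution buys labels. Each frame assigns to every color a path drawn from $f$. In a YES instance all gadgets agree on a color, so its path is available. In a NO instance different gadgets hold different colors and succeed independently. The number of labels bought then plays the role of $Y_e$.

The assignment of paths to colors adapts the partition systems of Lund and Yannakakis [13] and Feige [7]. The gadgets are chains of bundles, as in [12].

### 3.2 Two Obstacles

**Lemma 3.2.** *For every $h\ge1$ there is a $2^h/(16h)$-obstacle with $2^{\Theta(h^2)}$ edges in which $\Gamma-z$ is a tree.*

*Proof.* Let $K=2^h$. Take the complete $K$-ary tree of height $h$ with root $s$, and identify its leaves into $z$. An edge at depth $i\in[h]$ has weight $1/(hK^i)$.

Choose a uniformly random set $R\subseteq[h]$ and send a unit of flow down from $s$. On entering a depth in $R$, each vertex divides its flow evenly among its $K$ downward edges. On entering any other depth, it sends everything along one random downward edge. Put $j_i=|R\cap[i]|$. Given $R$, an edge at depth $i$ is used with probability $K^{j_i-i}$, and if used it has load $K^{-j_i}$.

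Fix $Y$. Let $a_i$ be its average over the edges at depth $i$, so that $\sum_ia_i=h\,(w\cdot Y)$. Put $\ell(e)=\lfloor\log_KY_e\rfloor$. A used edge at depth $i$ is open exactly when $\ell(e)\ge j_i$. If $Y$ serves $f$, one of the following events occurs.

- *Some used edge, at some depth $i$, has $\ell(e)>j_i$.* Given $R$, at most $a_iK^{i-j_i-1}$ edges at depth $i$ have $\ell(e)>j_i$. So this event has probability at most $\sum_ia_i/K$.
- *Some used $s$–$z$ path has $\ell(e)=j_i$ at every depth $i$.* For a fixed path, these equations determine $R$. If $e$ is its last edge, the path qualifies with probability at most $2^{-h}K^{\ell(e)-h}\le2^{-h}Y_e/K^h$. Summing over paths gives $a_h/2^h$.

The total probability is at most $2h(w\cdot Y)/2^h$, as required. ∎

**Lemma 3.3.** *For every $d\ge1$ there is a series-parallel $(4/3)^d/64$-obstacle with $6^d$ edges.*

*Proof.* Let $\Gamma_0$ be an edge. Let $\Gamma_d$ have three parallel strands, each consisting of two copies of $\Gamma_{d-1}$ in series. Use uniform weights. The flow omits one random strand, divides evenly between the other two, and recurses independently in each copy. Every nonzero load is $2^{-d}$.

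We claim that if the used edges of a set $F$ contain an $s$–$z$ path with probability $p$, then $|F|\ge4^dp^2$. This is clear for $d=0$. For $d\ge1$, let $p_{i1},p_{i2}$ be the corresponding probabilities for the two copies in strand $i$. Run the recursion in all three strands, and let $X$ count the strands that are crossed.

For $X=0,1,2,3$, the probability that a crossed strand is not omitted is $0,2/3,1,1$. In each case this is at most $\sqrt{X/2}$, so $p^2\le\mathbb E[X]/2$. By induction,
$$|F|\ge4^{d-1}\sum_i(p_{i1}^2+p_{i2}^2)\ge2\cdot4^{d-1}\,\mathbb E[X]\ge4^dp^2.$$
Taking $F=\{e:Y_e\ge2^d\}$ gives $w\cdot Y\ge(4/3)^dp^2$. ∎

### 3.3 From Obstacles to Inapproximability

**Lemma 3.4.** *Given a $\gamma$-obstacle and a Label Cover instance with $\delta=1/(8M^8)$, one can construct in randomized polynomial time a $k$-TSN instance whose topology is a subdivision of $\Gamma$, such that:*

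- *in the YES case, there is a solution of weight $1$;*
- *in the NO case, with probability at least $3/4$, there is no solution of weight at most $\gamma/(8(1+\ln M))$.*

*Proof.* Let $\mu(u)=\deg(u)/|E|$. Replace each edge $e$ of $\Gamma$ by a chain of bundles $(e,u)$, one for each $u\in U$. The bundle $(e,u)$ has one parallel edge for each label, of weight $w_e\mu(u)$. Generate a random frame as follows.

1. Pick $v\in V$ with probability proportional to its degree. For each $e\in E(\Gamma)$, pick an independent random neighbor $u_e$ of $v$.
2. Sample $f$. For each color $c$, draw an independent path $P_c$ from $f$.
3. In the bundle $(e,u_e)$, keep label $\sigma$ exactly when $e\in P_{\pi_{u_ev}(\sigma)}$. Keep all edges of all other bundles.

The instance has $k=|E(\mathcal G)|+2$ independent frames, each with a demand from $s$ to $z$.

In the YES case, let $\phi$ satisfy every edge, and buy $\phi(u)$ in every bundle $(e,u)$. This has weight $1$. In each frame it crosses the chain of every edge of $P_{\phi(v)}$.

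In the NO case, fix $\mathcal H$ of weight at most $\gamma/(8(1+\ln M))$. It suffices to show that $\mathcal H$ satisfies a random demand with probability at most $1/2$, since a union bound over all $\mathcal H$ then gives the claim.

Let $L_e$ be the set of labels bought in $(e,u_e)$. With independent uniform $\xi_e\in[0,1]$, put
$$Y_e=\frac{|L_e|}{\max(\xi_e,1/M)}.$$
Then $\mathbb E[w\cdot Y]=(1+\ln M)\,w(\mathcal H)\le\gamma/8$, so $\Pr[w\cdot Y>\gamma]\le1/8$. Since $Y$ is independent of $f$, it serves $f$ with probability at most $1/4$.

Say that distinct edges $e,e'$ *collide* if $\pi_{u_ev}(L_e)$ and $\pi_{u_{e'}v}(L_{e'})$ intersect. A list longer than $M^3$ forces $w\cdot Y>\gamma$, so such a list occurs with probability at most $1/8$.

Suppose a fixed pair collides, with both lists of size at most $M^3$, with probability $q$. Label each $u$ by a random label bought in $(e,u)$. Color each $v$ by picking a random neighbor $u'$ and projecting a random label bought in $(e',u')$. This satisfies an expected fraction at least $q/M^6$ of $E$, so $q\le M^6\delta$. Hence some collision occurs with probability at most $1/8+M^8\delta=1/4$.

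Now condition on $f$ and on a choice of $v,(u_e)$ without collisions. The events "$\mathcal H$ crosses the bundle $(e,u_e)$ in the frame" depend on disjoint sets of paths $P_c$, so they are independent. Each has probability at most
$$\min(1,|L_e|f_e)=\Pr[Y_ef_e\ge1].$$
So $\mathcal H$ is conditionally no more likely to satisfy the demand than $Y$ is to serve $f$. The total probability is at most $1/4+1/4$. ∎

*Proof of the lower bounds in Theorem 1.1.* By Theorem 2.2, the instance of Lemma 3.4 has $\log n=O(\log M\log N)$. Let $c$ be a large constant.

For case 2, use Lemma 3.2 with $h=\lceil\log^cN\rceil$. The topology is an apex-forest, $\log n=O(h^{2+1/c})$, and the gap is $2^{\Omega(h)}>2^{\log^{1/2-\epsilon}n}$. For case 3, use Lemma 3.3 with $d=\lceil\log^cN\rceil$. Then $\log n=O(d^{1+1/c})$, and the gap is $2^{\Omega(d)}>2^{\log^{1-\epsilon}n}$. In both cases $n$ is quasipolynomial in $N$. ∎

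*Proof of the lower bounds in Theorem 1.2.* Replace each edge $e$ of an obstacle by parallel edges $e_0,\dots,e_{\lceil\log_2M\rceil}$, where $e_j$ has weight $2^jw_e$. The frame of a flow $f$ contains $e_j$ when $f_e\ge2^{-j}$. Routing each load on the cheapest edge present shows that $x_{e_j}=\min(1,2^{1-j})$ is feasible for all such frames. Its cost is $O(\log M)$.

Given a subgraph $\mathcal H$, let $Y_e$ be the largest $2^j$ with $e_j\in\mathcal H$, or $0$ if there is none. If $w(\mathcal H)\le\gamma$, then $w\cdot Y\le\gamma$, so $\mathcal H$ connects $s$ to $z$ in a random frame with probability at most $1/8$. Hence some $O(M\log M)$ frames rule out every such $\mathcal H$. The gap is $\Omega(\gamma/\log M)$ with $n=O(M\log M)$. Apply Lemmas 3.2 and 3.3. ∎

## 4 Algorithms for Excluded Minors

Throughout this section the topology $G$ excludes a fixed series-parallel graph, so its treewidth is bounded. We build the excluded minor from a single edge by three operations, and bound what each operation adds to the cost of rounding.

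### 4.1 Oblivious Rounding

Edges of a minor of $G$ are identified with edges of $G$. Parallel edges created by contraction are kept.

**Definition 4.1.** Let $\mathcal F$ be a family of unit flows in minors of $G$. A *scheme* for $\mathcal F$ of *price* $\alpha$ is a random vector $Y\ge1$ on $E(G)$, samplable in polynomial time, such that $\mathbb E[Y_e]\le\alpha$ for all $e$ and each $f\in\mathcal F$ is served with probability at least $1/2$.

We write $\mathcal F\preceq\mathcal F'$ if any scheme for $\mathcal F'$ yields one for $\mathcal F$ at a polylogarithmic factor in price.

Summing $O(\log n)$ independent copies of a scheme *amplifies* it, reducing the failure probability to $n^{-5}$. A flow of any positive value is said to lie in a family if its normalization does.

**Lemma 4.2.** *Suppose the unit flows between pairs of vertices of $G$ have a scheme of price $\alpha$. Then the flow LP can be rounded in randomized polynomial time with loss $O(\alpha\log^2n)$.*

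*Proof.* Project the $k$ flows of the LP solution $x$ to $G$. With high probability an amplified $Y$ serves all of them. Buy each edge $g$ of $\mathcal G$ lying over $e\in E(G)$ independently with probability $\min(1,4Y_ex_g\ln n)$.

If $e$ is open for a demand, then the values $Y_ex_g$ over the edges $g$ in its frame sum to at least $1$. One of these edges is therefore bought with probability at least $1-n^{-4}$. A union bound gives feasibility, and Markov's inequality bounds the cost. ∎

A scheme cannot depend on the flow, but its analysis can be adaptive.

**Observation 4.3.** Let $\theta\ge1/\mathrm{polylog}\,n$. Suppose that for each $f\in\mathcal F$, an open path can be assembled in polylogarithmically many rounds of the following kind. We *request* $O(n)$ flows in $\mathcal F'$, each of value at least $\theta$ and with loads at most those of $f$. For each, we receive an open path in its support joining its two ends. Then $\mathcal F\preceq\mathcal F'$.

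Indeed, take one fresh amplified scheme for $\mathcal F'$ per round, add them up, and divide by $\theta$.

**Cells.** A graph of bounded treewidth has a binary tree decomposition of bounded width and logarithmic depth, computable in polynomial time [4]. Hang each edge of $G$ below a bag containing it, then prune and binarize. This gives a binary tree of depth $O(\log n)$, with fewer than $2n$ nodes, whose leaves are the edges of $G$.

The edge set below a node is a *cell*. A *boundary vertex* of a cell is incident with edges both inside and outside it. Fix a constant $\omega\ge\mathrm{tw}(G)+2$ that bounds the number of boundary vertices of every cell. The same bound holds in every minor of $G$, because a branch set incident with edges on both sides contains a boundary vertex. We write $\mathbf 1_B$ for the indicator vector of a cell $B$, and multiply vectors coordinatewise.

**Lemma 4.4.** *Let $\mathcal F^\circ$ consist of those subflows of members of $\mathcal F$ whose paths all share an interior vertex. Then $\mathcal F\preceq\mathcal F^\circ$.*

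*Proof.* Let $D=4\omega n$. For each cell $B$, draw $U_B$ uniformly from $[D]$ and a copy $Y^B$ of the scheme for $\mathcal F^\circ$, all independently. Put $Y=\sum_B(D/U_B)\,Y^B\mathbf 1_B$. The price grows by a factor $O(\log^2n)$.

Given $f\in\mathcal F$, assign each path to the smallest cell containing it. A path assigned to a non-leaf cell $B$ has an interior vertex on the boundary of the first child of $B$. So at least a $1/\omega$ fraction of the weight assigned to $B$ forms a flow in $\mathcal F^\circ$. Call its value $y_B$. For a leaf $B$, let $y_B$ be the weight of its one-edge path, which after normalization is served because $Y^B\ge1$. Then $\sum_By_B\ge1/\omega$.

The cell $B$ supplies an open path if $U_B\le Dy_B$ and $Y^B$ serves its flow. These events are independent, and their probabilities sum to at least $\frac12(1/\omega-2n/D)=1/(4\omega)$. So a sum of $O(\omega)$ copies of $Y$ is a scheme for $\mathcal F$. ∎

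**Rooted minors.** Let $\mathcal A$ be a set of connected two-terminal graphs, closed under swapping the terminals. A two-terminal graph *contains* $\mathcal A$ if it has a member of $\mathcal A$ as a minor, with its two terminals in the two terminal branch sets. Let $\mathrm{Free}(\mathcal A)$ be the family of unit flows between two vertices, in minors of $G$, whose support does not contain $\mathcal A$. Our three operations are:

- $\mathcal A^+$: a member of $\mathcal A$ in series with one edge, on either side;
- $\mathcal A^q$: $q$ members of $\mathcal A$ in series;
- $m\mathcal A$: $m$ members of $\mathcal A$ in parallel.

Cancelling opposite flows and cycles only decreases loads. So we may assume that the paths of a flow in $\mathrm{Free}(\mathcal A)$ follow a common acyclic orientation.

**Corollary 4.5.** $\mathrm{Free}(\mathcal A^+)\preceq\mathrm{Free}(\mathcal A)$.

*Proof.* By Lemma 4.4, consider an acyclic $s$–$z$ flow whose paths share an interior vertex $x$. It splits into an $s$–$x$ flow and an $x$–$z$ flow whose supports meet only at $x$. If either support contained $\mathcal A$, their union would contain $\mathcal A^+$. Request both flows. ∎

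### 4.2 Series Composition

This is the only step that loses more than a polylogarithmic factor. We guess the scales of the flow along a branch of the cell tree, and then apply the rounding of Garg, Konjevod and Ravi [9].

**Lemma 4.6.** *A scheme for $\mathrm{Free}(\mathcal A)$ of price $\alpha$ yields one for $\mathrm{Free}(\mathcal A^2)$ of price $2^{O(\sqrt{\log n})}\alpha$.*

*Proof.* Let $\sigma=\lceil\sqrt{\log_2n}\,\rceil$ and $K=2^\sigma$. Keep only the leaves of the cell tree and the cells whose depth is a multiple of $\sigma$. The resulting tree has height $h=O(\sigma)$, and each cell has at most $K$ children. Put $J=\lceil\log_K8n\rceil=O(\sigma)$ and $L=4hK(\omega+2)^2$.

*The scheme.* Choose a uniformly random integer sequence $0=j_0\le j_1\le\dots\le j_{h-1}\le J$. There are at most $2^{h+J}$ choices. Select the root. Then select each non-leaf cell at depth $i$ whose parent is selected, independently with probability $K^{j_{i-1}-j_i}$. Thus such a cell $B$ is selected with probability $x_B=K^{-j_i}$. With independent amplified copies $Y^B$ of the given scheme, put
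$$Y=\sum_{B\text{ selected}}\frac{LK}{x_B}\,Y^B\mathbf 1_B.$$
Then $\mathbb E[Y_e]\le2^{O(\sigma)}\alpha$. We show that $Y$ serves each acyclic $s$–$z$ flow $f\in\mathrm{Free}(\mathcal A^2)$ with probability $2^{-O(\sigma)}$. Summing $2^{O(\sigma)}$ copies then proves the lemma.

*Traces.* Call a vertex pair $(u,v)$ *hard* if the union of the directed $u$–$v$ paths in the support contains $\mathcal A$. No flow path has two edge-disjoint subpaths with hard end pairs. Otherwise the two unions and the connecting parts of the path would occupy consecutive intervals of a topological order, and the support would contain $\mathcal A^2$.

A *pass* of a flow path $P$ through a cell is a maximal subpath inside that cell. Its ends are boundary vertices, $s$ or $z$, so there are at most $(\omega+2)^2$ possible end pairs.

Start with $P$ as a pass through the root. Split the current pass, through a cell $B$, into passes through the children of $B$. At most one of these has a hard end pair and a non-leaf cell. If there is one, continue with it. Call all the others *side passes at $B$*. The cells visited form a downward path, the *trace* of $P$, and $P$ is the concatenation of its side passes.

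Let $y_B$ be the weight of the paths whose trace contains $B$. Then $\sum_By_B\le h$. Group the side passes at $B$ by child cell and end pair. Each group is a flow that lies in $\mathrm{Free}(\mathcal A)$ or uses a single edge.

Call $P$ *good* if two conditions hold: each of its side passes at each $B$ lies in a group of value at least $y_B/L$, and the last cell of its trace has $y_B\ge1/(8n)$. Each condition excludes weight at most $1/4$. So the good paths have weight at least $1/2$.

*Success probability.* A good path *matches* the sequence $(j_i)$ if $y_B\le x_B<Ky_B$ throughout its trace. Since $y_B$ is nonincreasing along a trace, every good path matches some sequence. Fix a sequence, let $\nu$ be the weight of the matching paths, and let $B(P)$ be the last cell in the trace of $P$. Define
$$X=\sum_{P\text{ matching}}\frac{f(P)}{x_{B(P)}}\,\mathbf 1[B(P)\text{ is selected}].$$
Then $\mathbb E[X]=\nu$. A pair $P,P'$ contributes $f(P)f(P')/x_B$ to $\mathbb E[X^2]$, where $B$ is the last common cell of their traces. Therefore
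$$\mathbb E[X^2]\le\sum_{P\text{ matching}}f(P)\sum_{B\in\mathrm{trace}(P)}\frac{y_B}{x_B}\le h\nu,$$
and $\Pr[X>0]\ge\nu/h$. Averaging over sequences, the whole trace of some matching path is selected with probability at least $2^{-h-J}/(2h)$.

Each cell $B$ of that trace has multiplier $LK/x_B\ge L/y_B$. So, with conditional probability at least $1/2$, the ends of each of the path's at most $n$ side passes are joined by open edges. This joins $s$ to $z$. ∎

### 4.3 Parallel Composition

Let $C$ be a connected vertex set in a graph, with neighborhood $N(C)$. The edges leaving $C$ are its *legs*. To form a *closing* of $C$, keep the edges incident with $C$, split $N(C)$ into two nonempty parts, and identify each part into a terminal.

**Definition 4.7.** We say that $\mathcal B$ *forces* $\mathcal A$ if, whenever one closing of a connected set contains $\mathcal B$, every closing of that set contains $\mathcal A$.

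**Lemma 4.8.** *If $\mathcal B$ forces $\mathcal A$ and $m$ is a constant, then $\mathrm{Free}(m\mathcal A)\preceq\mathrm{Free}(\mathcal B)$.*

Call $C$ *tame* if none of its closings contains $\mathcal B$. Tameness survives contraction in the following sense. Contract any edges of the graph, and consider the vertices that arise entirely from $C$. Every closing of a component of these vertices is a rooted minor of a closing of $C$. So these components are tame.

We first treat path decompositions with tame sets attached. Let $\mathcal L_p$ be the family of unit $A$–$Z$ flows, in minors $H$ of $G$, for which there are bags $X_1,\dots,X_q$ of size at most $\omega$, with union $W\supseteq A\cup Z$, such that:

1. the bags form a path decomposition of $H[W]$;
2. every component of $H-W$ visited by the flow is tame and has its neighborhood inside one bag;
3. every bag has at most $p$ vertices that are interior to some flow path.

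**Claim 4.9.** $\mathcal L_\omega\preceq\mathrm{Free}(\mathcal B)$.

*Proof.* We show $\mathcal L_0\preceq\mathrm{Free}(\mathcal B)$ and $\mathcal L_p\preceq\mathcal L_{p-1}$ for $p\ge1$. In both cases, by Lemma 4.4, we may assume that all paths share an interior vertex $x$.

If $p=0$, all interiors lie in one tame component. At least $1/\omega^2$ of the flow has the same two ends, and this subflow lies in $\mathrm{Free}(\mathcal B)$.

Let $p\ge1$. Suppose $x$ lies in a component $C$ of $H-W$. Then either half of the flow has its interiors inside $C$, and forms a flow in $\mathcal L_0\subseteq\mathcal L_{p-1}$, or $1/(2\omega)$ of the flow shares an interior vertex in $N(C)$. So, at a constant factor in price, we may assume $x\in W$.

The bags met by the interior of a path form an interval, which includes the bags containing $x$. Hence the bags met by interiors of total weight at least $1/4$ also form an interval $I$. Paths of total weight at least $1/2$ have interiors that meet no bag outside $I$. Call these paths *confined*.

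Among the vertices interior to some path, let $R$ consist of those in the two end bags of $I$, together with those in bags of $I$ that carry flow at least $1/(4\omega)$. Every bag of $I$ meets $R$.

We maintain a partition of $A\cup Z\cup R$ into classes, starting with $A$, $Z$ and singletons. Two classes are merged when we receive an open path between them. A class is *special* if it contains $A$, $Z$ or a vertex of an end bag. There are at most $2\omega+2$ special classes.

Consider a class $Q$ that is not special. It contains a vertex carrying flow at least $1/(4\omega)$. Each path through that vertex has a segment from $Q$ to another class with no interior vertex in $R$. This segment starts at a vertex that occurs only strictly between the end bags, and its interior avoids those two bags. So its interior meets only bags of $I$.

The segments therefore form a flow in $\mathcal L_{p-1}$ of value at least $1/(4\omega)$. Request these flows for all such $Q$. As in Borůvka's algorithm, the number of non-special classes at least halves, so none remain after $O(\log n)$ rounds.

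Now let $Q$ be the class of $A$. While $Z\not\subseteq Q$, segments of the confined paths give a flow in $\mathcal L_{p-1}$ of value at least $1/2$ from $Q$ to the other classes. After at most $2\omega+1$ further requests, $A$ and $Z$ lie in the same class. The paths received then contain an $A$–$Z$ path, and Observation 4.3 applies. ∎

*Proof of Lemma 4.8.* By Claim 4.9, it suffices to assemble an open path using requests in $\mathcal L_\omega$. Let $f\in\mathrm{Free}(m\mathcal A)$ be an $s$–$z$ flow with support $H$, and regard its loads as capacities.

We will contract open paths and set some capacities to zero. Edges of capacity zero remain in $H$. Thus $H$ never contains $m\mathcal A$, and an open $s$–$z$ path in the current graph lifts to the original graph. If $s$ and $z$ ever merge, we are done.

*The decomposition.* Every connected graph has a tree decomposition of optimal width in which, for each tree edge, the union of the bags on either side induces a connected subgraph [8]. Take one for $H+sz$, with at most $n+1$ nodes, rooted at a bag containing $s$ and $z$. Its bags have size at most $\omega$.

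For a non-root node $v$, let $I_v$ be the set of vertices that occur only in its subtree. Let $\partial_v$ be the intersection of its bag with its parent's bag. Then
$$\text{every vertex outside }I_v\text{ has a path to }\{s,z\}\text{ in }H-I_v.\tag{$*$}$$
After a contraction we replace the vertices in the bags by their images. This preserves $(*)$.

Call a vertex set *dead* if all edges incident with it have capacity zero. We maintain an *active* subtree containing the root, initially the whole tree. The invariant is that, for every inactive child $v$ of an active node, each component of $H[I_v]$ is tame or dead.

*One phase.* A *pendant path* is a maximal downward path in the active tree that contains all active descendants of its top node. While the active tree is not itself a downward path, we deactivate all pendant paths together, as in tree contraction [14]. This at least halves the number of leaves, so there are $O(\log n)$ phases. Let $\theta>0$, to be fixed below. For the top node $v$ of each pendant path, do the following.

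1. While some two vertices of $\partial_v$ are joined by a flow of value $\theta$ that respects the capacities and has its interior vertices in $I_v$, request that flow and contract the path received. Once there is no such flow, stop for good at $v$.
2. When step 1 has stopped at every $v$, make each component of $H[I_v]$ that is not tame dead.

By the invariant, each requested flow lies in $\mathcal L_\omega$, using the bags of the pendant path. Each request shrinks $\partial_v$, so step 1 takes at most $\omega$ rounds. Step 2 restores the invariant.

When step 1 stops at $v$, each pair in $\partial_v$ can send less than $\theta$ through $I_v$. Later contractions in the phase leave $I_v$ untouched and can only identify vertices of $\partial_v$. Hence, in any $s$–$z$ flow respecting the capacities, the paths that visit $I_v$ have weight at most $\omega^2\theta$.

*Step 2 destroys little flow.* Suppose it lowers the maximum flow value from $F$ to $F'$. Take a minimum cut for the new capacities. Let $E'$ be the set of its edges that are not incident with a component made dead in this step. The capacity of $E'$ is $F'$.

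The components made dead are pairwise nonadjacent, and deleting them all separates $s$ from $z$ in $H-E'$. Let $\mathcal K$ be a minimal subfamily that does so. Before step 2, flow of value at least $F-F'$ avoided $E'$, so
$$F-F'\le|\mathcal K|\,\omega^2\theta.$$
Let $S$ and $T$ be the components of $s$ and $z$ in $H-E'-\bigcup\mathcal K$. By minimality, every $C\in\mathcal K$ is adjacent to both.

For each $C\in\mathcal K$ and each $y\in N(C)$, use $(*)$ to choose a path from $y$ to $\{s,z\}$ in $H-C$. Draw an arc from $C$ to the first member of $\mathcal K$ on this path, if there is one. Out-degrees are at most $\omega$, so some subfamily $\mathcal K'$ of size at least $|\mathcal K|/(2\omega+1)$ spans no arc.

In $H-\bigcup\mathcal K'$, every neighbor of a member of $\mathcal K'$ is connected to $S\cup T$. Indeed, its chosen path reaches either $\{s,z\}$ or a member of $\mathcal K\setminus\mathcal K'$, which is adjacent to $S$. So we can grow $S$ and $T$ within this graph into disjoint connected sets that cover all these neighbors.

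Contracting the two sets produces closings of all members of $\mathcal K'$, in parallel between $s$ and $z$. None of these members is tame, so each closing contains $\mathcal A$. Therefore $|\mathcal K'|<m$, and
$$F-F'\le(2\omega+1)m\omega^2\theta.$$

Choose $\theta=\Theta(1/\log n)$ so that all phases together lose at most $1/2$. At the end the active tree is a downward path, and an $s$–$z$ flow of value $1/2$ remains. It lies in $\mathcal L_\omega$, and one more request finishes the proof. ∎

### 4.4 Building the Excluded Minor

Let $\mathcal D_0$ and $\mathcal T_{0,m}$ consist of a single edge, and define
$$\mathcal D_{r+1}=2(\mathcal D_r^{\,2}),\qquad\mathcal T_{r+1,m}=(m\mathcal T_{r,m})^+.$$
The $\mathcal D_r$ are the familiar diamond graphs. The following graph-theoretic facts are proved in Appendix A.

**Proposition 4.10.**

1. *$\mathcal D_r^{\,8}$ forces $\mathcal D_r^{\,2}$.*
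2. *$\mathcal T_{r,2m}$ forces $\mathcal T_{r,m}$.*
3. *Each series-parallel graph is a minor of $\mathcal D_r$ for some $r$.*
4. *Each apex-forest is, for some $r$, a minor of every member of $\mathcal T_{r,2}$.*

*Proof of the upper bounds in Theorems 1.1 and 1.2.* The families $\mathrm{Free}(\mathcal D_0)$ and $\mathrm{Free}(\mathcal T_{0,m})$ are empty, so they have schemes of price $1$. Corollary 4.5, Lemma 4.8 and Proposition 4.10(2) give
$$\mathrm{Free}(\mathcal T_{r+1,m})\preceq\mathrm{Free}(m\mathcal T_{r,m})\preceq\mathrm{Free}(\mathcal T_{r,2m}).$$
By induction on $r$, the family $\mathrm{Free}(\mathcal T_{r,m})$ has a scheme of polylogarithmic price for all constants $r$ and $m$.

Similarly $\mathrm{Free}(\mathcal D_{r+1})\preceq\mathrm{Free}(\mathcal D_r^{\,8})$, and three applications of Lemma 4.6 reduce the latter family to $\mathrm{Free}(\mathcal D_r)$. So $\mathrm{Free}(\mathcal D_r)$ has a scheme of price $2^{O(\sqrt{\log n})}$ for constant $r$. Each construction calls the previous sampler polynomially often and the recursion has constant depth, so sampling takes polynomial time.

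If $G$ excludes a fixed apex-forest, then for a constant $r$ every flow between two of its vertices lies in $\mathrm{Free}(\mathcal T_{r,2})$. If it excludes a fixed series-parallel graph, the same holds with $\mathrm{Free}(\mathcal D_r)$. Lemma 4.2 now gives cases 1 and 2. In case 3, the union of one shortest path per demand shows that the integrality gap is at most $k\le n$. ∎

## 5 Discussion

The $\epsilon$ in Theorem 1.1 comes only from the size of the instances in Theorem 2.2. The Projection Games Conjecture [15] provides polynomial-size instances with polynomially small $\delta$. Under that conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, Lemma 3.4 gives hardness $2^{\Omega(\sqrt{\log n})}$ in case 2, matching the algorithm up to the constant in the exponent.

Our lower bounds also hold for the directed problem of [12], by orienting each instance from $s$ to $z$. Our algorithms rely on undirectedness in Section 4.3.

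**Open Question 5.1.** Does Theorem 1.1 hold for directed instances, classified by their undirected topology?

The upper bounds apply in particular when parallel edges are forbidden. The boundary between cases 1 and 2 may then move, and we have not located it.

**Open Question 5.2.** Which minor-closed classes admit a polylogarithmic approximation when $\mathcal G$ must be simple?

## A Proof of Proposition 4.10

**Part 1.** Suppose a closing of $C$ contains eight diamonds in series. The model of the middle six lies inside $C$. Using paths through the outer two diamonds, extend its two end branch sets so that each has a leg.

Now take any closing. If these two legs go to different terminals, we are done. Otherwise both go to one terminal, say $s$. Since $C$ is connected, there is a path from the other terminal $z$ through $C$ to the model. Contract a shortest such path together with a diamond that it hits. At least three of the other five diamonds lie on one side, and they are in series between $z$ and $s$.

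**Part 2.** We use a pruning fact. Two-color the edges at one terminal of a member of $\mathcal T_{r,2m}$. Then deleting parallel strands leaves a member of $\mathcal T_{r,m}$ in which these edges have one color. If the terminal has degree one, prune arbitrarily. Otherwise prune each strand inductively and keep $m$ strands of the same color. For this last step, $2m-1$ strands suffice.

Part 2 is clear for $r=0$, since every closing has a path between its terminals. Let $r\ge1$, and suppose a closing of $C$ has a model consisting of an edge $sx$ and $2m$ strands from $x$ to $z$. Discard the branch set of $s$, after using a path through it to extend the branch set $X$ of $x$ until $X$ has a leg $g$.

Let $Q\subseteq C$ be the union of the non-terminal branch sets. Call the model edges at $z$ *contacts*. Each contact is a leg, or leads from $Q$ to a component of $C-Q$ that has a leg.

Take any closing, with terminals $s',z'$ named so that $g$ goes to $s'$. Let $Z'$ consist of $z'$ and the components of $C-Q$ with a leg to $z'$. Let $S'$ consist of $s'$ and the remaining components of $C-Q$ that have legs. These sets are connected and disjoint, and every contact leads into one of them. This two-colors the contacts.

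Since $C$ is connected, $Z'$ is adjacent to $Q$. Every inner vertex of a strand has a path to $x$ within that strand avoiding $z$. So, by giving up at most one strand, we can extend $X$ to be adjacent to $Z'$. It is also adjacent to $S'$, through $g$.

Prune the remaining strands so that all surviving contacts lead into the same one of $S',Z'$. Join $X$ to the other by an edge. This is a rooted model of a member of $\mathcal T_{r,m}$.

**Part 3.** Every $K_4$-minor-free graph is a subgraph of a 2-tree, and every 2-tree can be built from single edges by series and parallel compositions. Both compositions of two copies of $\mathcal D_r$ are rooted minors of $\mathcal D_{r+1}$. Induct on the construction.

**Part 4.** Let $F_i\in\mathcal T_{i,2}$ be the member in which every added edge is on the side of the first terminal. It is a complete binary tree with a stem, whose leaves are identified into the second terminal, its *apex*.

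Every apex-forest is a minor of some $F_i$. To see this, find a model of the forest in a complete binary tree in which every branch set contains a leaf, and join the leaves to the apex.

For $H\in\mathcal T_{r,2}$ with terminals $s,z$, let $a(H)$ be the largest $i$ for which $F_i$ is a rooted minor with apex at $z$. Define $b(H)$ in the same way with apex at $s$. We show $a(H)+b(H)\ge r$ by induction.

Let $H_1,H_2$ be the two strands of $H$. Both are rooted minors of $H$. If $a(H_1)>a(H_2)$, then
$$a(H)+b(H)\ge a(H_1)+b(H_2)\ge r.$$
The same argument applies whenever the strands differ in $a$ or in $b$. If they agree in both, the added edge raises one of the two parameters by one. Hence $H$ has $F_{\lceil r/2\rceil}$ as a minor. ∎
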